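# Influential Features PCA beyond Gaussian noise: reversed rankings and the limits of marginal screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider clustering $n$ subjects from $p\gg n$ features, of which a small fraction are useful. Influential Features PCA (IF-PCA) retains the features with the largest Kolmogorov–Smirnov (KS) distance from normality. Its theory assumes Gaussian noise. We determine how far this assumption can be relaxed when the noise entries are independent and, up to an unknown location and scale for each feature, share an unknown law $F$ with all moments finite.

For every fixed non-Gaussian $F$ that satisfies a non-degeneracy condition, the KS ranking is reversed. If the signal strengths lie between $C(\log p/n)^{1/4}$ and a small constant, then with high probability every useful feature is ranked below every useless one, and IF-PCA does no better than assigning all subjects to one class. Yet non-normality makes screening easier. For every fixed non-Gaussian $F$, a marginal screen that does not know $F$ succeeds at strength of order $(\log p/n)^{1/4}$, whereas Gaussian noise requires $(\log p/n)^{1/6}$. For smooth positive densities we prove a matching lower bound for marginal screens, including the constant.

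For two classes of unequal proportions and strength $(\log p/n)^{1/6}\ll u\ll1$, we also find two tolerances with exact constants. The KS ranking tolerates a departure from normality of order $u^3$, and the best marginal screen one of order $u$. At the second radius there is a noise law under which useful and useless features have identical distributions.

## 1. Introduction

Suppose we observe $X_1,\ldots,X_n\in\mathbb R^p$ and wish to estimate the class labels $y_1,\ldots,y_n$. The labels are iid with $P(y_i=k)=\delta_k>0$, $1\le k\le K$. We assume
$$
X_i(j)=\bar\mu(j)+\sigma(j)\,[\,m_{y_i}(j)+Z_i(j)\,],\qquad \sum_{k=1}^K\delta_km_k(j)=0. \tag{1.1}
$$
The $Z_i(j)$ are iid from a law $F$ with mean 0 and variance 1, independent of the labels. The locations $\bar\mu(j)$, the scales $\sigma(j)$, the contrasts $m_k(j)$ and the law $F$ are unknown. The *strength* of feature $j$ is
$$
\kappa(j)=\Big(\sum_k\delta_km_k^2(j)\Big)^{1/2}.
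$$
A feature is *useful* if $\kappa(j)>0$, and $S$ denotes the set of useful features.

Jin and Wang (2016) introduced IF-PCA and proved its consistency when $F$ is the standard normal law $\Phi$ and the strengths are of order $(\log p/n)^{1/6}$. They regard normality as a convenience. They also found that the KS scores of microarray data are shifted away from the theoretical null, but fit well after the correction of Efron (2004), and they suggested that the method does not rely much on normality. A common non-Gaussian $F$ is a simple mechanism that produces such a shift. We ask how far their results extend to this setting, and what the best replacement for their screening step can achieve.

### 1.1. IF-PCA and marginal screens

Let $W_i(j)=[X_i(j)-\bar X(j)]/\hat\sigma(j)$ be the data normalized by the sample mean and standard deviation of each column. Let $F_{n,j}$ be the empirical CDF of column $j$ of $W$. The KS score is
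$$
\psi_{n,j}=\sqrt n\,\|F_{n,j}-\Phi\|_\infty .
$$
IF-PCA retains the columns whose scores exceed a threshold, and applies $k$-means to the first $K-1$ left singular vectors of the retained matrix. Its tuning-free version sets the threshold by Higher Criticism (HC) and retains at most $p/2$ columns. Efron's correction is an increasing affine map of the scores, so it does not change their ranking.

**Definition 1.1.** A *marginal screen* is a possibly randomized rule for selecting $\hat S\subset\{1,\ldots,p\}$ that depends on the data only through the order statistics of each of the $p$ columns.

A marginal screen may pool information across features, as HC and Efron's correction do. It may not match subjects across features.

### 1.2. The KS statistic under non-normal noise

Fix a feature with contrast $m=(m_1,\ldots,m_K)$ and strength $\kappa$. Write $V=m_y$ and $\lambda=(1+\kappa^2)^{-1/2}$. After population standardization, the feature has the law
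$$
T_mF=\text{law of }\lambda(Z+V).
$$
For small $\kappa$, the map $T_m$ is close to a step of length $\kappa^2/2$ of the Ornstein–Uhlenbeck flow, whose generator is
$$
\mathcal Lh(x)=h''(x)-xh'(x).
$$
This flow fixes $\Phi$. Under Gaussian noise the $\kappa^2$ term therefore vanishes, and the KS score responds to a skewness term of order $\kappa^3$. This is the source of the rate $n^{-1/6}$.

Every other law is moved by the flow, and it is moved toward $\Phi$. So we should expect a weak useful feature to look *more* normal than a useless one, by an amount of order $\kappa^2$.

### 1.3. Screening against the empirical null

This suggests comparing each column with the other columns instead of with $\Phi$. For a smooth function $h$ and a law $G$, let $\|h\|_*=\max_{1\le k\le4}\|h^{(k)}\|_\infty$ and
$$
\tilde h_G(x)=h(x)-x\,E_G[h']-\tfrac12x^2E_G[xh'],\qquad v_G^2(h)=\mathrm{Var}_G(\tilde h_G).
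$$
The two subtracted terms account for estimating the location and the scale.

We use a countable dictionary. It contains the functions $P(x)e^{-x^2/2}$, where $P$ is a polynomial with rational coefficients, and the functions
$$
h_k(x)=\int_0^k\frac{\Phi(cx)-1/2}{c(1+c^2)}\,dc,\qquad k=1,2,\ldots \tag{1.2}
$$
Each member has $\|h\|_*<\infty$. Fix an enumeration, and let $\mathcal D_p$ consist of those among the first $\lfloor\log p\rfloor$ members that have $\|h\|_*\le\log p$. The *shape screen* with parameter $q>0$ has three steps.

- For each $j$ and each $h\in\mathcal D_p$, compute $\bar h_j=n^{-1}\sum_ih(W_i(j))$ and $\hat v_j(h)=v_{F_{n,j}}(h)$.
- Let $\mathrm{med}(h)$ be the median of $\bar h_1,\ldots,\bar h_p$, and compute
$$
\Psi_j=\max_{h\in\mathcal D_p}\frac{\sqrt n\,|\bar h_j-\mathrm{med}(h)|}{\hat v_j(h)+1/\log p}.
$$
- Retain $\hat S_q=\{j:\Psi_j\ge\sqrt{2q\log p}\}$.

This is a marginal screen, and it does not use $F$.

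### 1.4. Connection to earlier work

The theory of IF-PCA and its relatives has been developed for Gaussian noise. Verzelen and Arias-Castro (2017) obtain the rate $n^{-1/6}$ for coordinatewise tests with unknown variances and unequal class proportions. Jin, Ke and Wang (2017) and Chen, Jin and Ke (2023) obtain $n^{-1/4}$ with known variances. Ma, Wang and Fan (2026) use KS screening to initialize an iterative method.

The nonparametric screens of Chan and Hall (2010), Wasserman, Azizyan and Singh (2014) and Banerjee, Mukherjee and Radchenko (2017) look for several modes or clusters within one feature. Weak contrasts need not create these. Wang, Chen and Xi (2023) screen within a specified parametric family.

For a single sample and a known kernel, the rate $n^{-1/4}$ is classical (Chen, 1995). So is the exceptional behavior of the normal kernel with unknown scale (Chen and Li, 2009; Chen, Li and Liu, 2018). The quantity in (2.3) below is the efficient information of the $C(\alpha)$ test of homogeneity (Neyman and Scott, 1966; Gu, Koenker and Volgushev, 2013). The principle that adding independent variables moves a law toward normality underlies minimum entropy deconvolution (Donoho, 1981) and projection pursuit (Huber, 1985). Our use of $\mathcal L$ follows Stein (1972).

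To our knowledge, the reversal of the ranking, the attainment of the sharp screening threshold with $F$ unknown, and the two tolerances are new.

### 1.5. Summary and contributions

Our first contribution is negative: the consistency of IF-PCA for weak signals fails for a broad class of noise laws, including the chi-square and Laplace laws (Theorem 2.1). Second, we identify the critical strength for marginal screening with a fixed smooth noise law, and show that the Gaussian is the only law with all moments finite that needs $n^{-1/6}$ (Theorems 2.2–2.3). Third, for two unbalanced classes, we find the largest neighborhood of $\Phi$ on which the KS ranking is correct, and the largest on which any marginal screen can work (Theorems 2.4–2.5).

### 1.6. Content and notations

Section 2 states and proves the main results, and Section 3 discusses their scope. Secondary results are proved in the appendix.

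We write $\phi=\Phi'$. The constants $c,C>0$ do not depend on $p$, and $L_p$ is a factor bounded by a power of $\log p$. All three may change from line to line. The symmetric difference of two sets is denoted by $\triangle$.

## 2. Main results

### 2.1. The asymptotic model and regularity conditions

Fix $K$, $(\delta_k)$ and $\theta,\vartheta\in(0,1)$. Let $p\to\infty$ with
$$
n=\lfloor p^\theta\rfloor,\qquad s=p^{1-\vartheta}.
$$
Unless stated otherwise, $S$ is any set with $|S|\le2s$.

Lower bounds are stated in the *random-support model*, where each feature is useful independently with probability $p^{-\vartheta}$. Useless features have $(\bar\mu,\sigma)=(0,1)$. Useful features share one contrast $m$ and one pair $(\bar\mu,\sigma)$. The screen may know these parameters and $F$. Since $|S|\le2s$ except with exponentially small probability, our upper bounds also apply to this model.

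Let $\mathcal F$ be the class of laws with mean 0, variance 1 and $E|Z|^b\le M_b$ for all integers $b\ge1$. The finite constants $M_b$ are fixed and arbitrary, except that we take $M_b\ge(C\sqrt b)^b$ for a large $C$ depending on $(\delta_k)$. This ensures that $\mathcal F$ contains the sub-Gaussian examples below.

**Definition 2.1.** Let $D=F-\Phi$. We say that $F$ satisfies the *peak condition* if there are a finite nonempty set $\mathcal A$ and $c>0$ such that
$$
|D(x)|\le\|D\|_\infty-c\,\min\{\mathrm{dist}(x,\mathcal A),1\}^2\quad\text{for all }x. \tag{2.1}
$$

By Taylor's theorem and compactness, (2.1) holds if $D$ is continuous and $|D|$ has finitely many maximizers, with $D''\neq0$ at each. Here are two examples, with $f$ denoting the density.

- *The standardized $\chi^2_\nu$ law, $\nu>2$.* Since $f-\phi$ is orthogonal to $1,x,x^2$, it changes sign at least three times. These changes occur inside the support $(-a,\infty)$. There, $(\log(f/\phi))''=1-(\nu/2-1)/(x+a)^2$ has a single simple zero. By Rolle's theorem, $D'=f-\phi$ has exactly three zeros, all simple.
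- *The standardized Laplace law.* Here $\log(f/\phi)=x^2/2-\sqrt2|x|+\log\sqrt\pi$, which has four zeros, all simple.

### 2.2. Main theorem: reversal of the KS ranking

**Theorem 2.1.** *Fix $F\in\mathcal F$ satisfying the peak condition. There are constants $c_0,C_0>0$ with the following property. If*
$$
C_0(\log p/n)^{1/4}\le\kappa(j)\le c_0\quad\text{for all }j\in S,
$$
*then with probability $1-O(p^{-2})$,*
$$
\max_{j\in S}\psi_{n,j}<\min_{j\notin S}\psi_{n,j}.
$$
*Moreover, fix any clustering rule. Apply it to the columns whose KS scores exceed a possibly data-dependent threshold that retains at most $p-|S|$ columns. With probability $1-O(p^{-2})$, its output $\hat y$ satisfies*
$$
\min_\pi\frac1n\sum_{i=1}^n1\{\hat y_i\ne\pi(y_i)\}\ge1-\max_k\delta_k-\sqrt{2\log p/n},
$$
*where $\pi$ ranges over the permutations of $\{1,\ldots,K\}$.*

The second claim covers IF-PCA with the HC threshold. The error $1-\max_k\delta_k$ is that of assigning all subjects to one class. The range of strengths contains the critical order $(\log p/n)^{1/6}$ of the Gaussian theory and extends up to a constant.

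**Remark.** The effect does not depend on the features sharing one law. Suppose feature $j$ has its own law $F_j\in\mathcal F$, and (2.1) holds with a common $c$ and a common lower bound on the gaps of $\mathcal A$. The same proof shows that each useful feature scores lower than its noise column alone would.

### 2.3. The critical strength for marginal screening

Define
$$
J(F)=\sup_{h\in C_c^\infty}\frac{(E_F\mathcal Lh)^2}{v_F^2(h)}\in[0,\infty], \tag{2.2}
$$
with $0/0=0$. Then $J(F)=0$ if and only if $F=\Phi$. Indeed, $E_\Phi\mathcal Lh=0$ by integration by parts. Conversely, if $J(F)=0$, applying $E_F\mathcal Lh=0$ to cutoffs of $e^{itx}$ shows that the characteristic function satisfies $\hat F'(t)=-t\hat F(t)$.

**Theorem 2.2.** *Fix $F\in\mathcal F$ with $F\ne\Phi$, and constants $r,q>0$ with $8\vartheta<8q<rJ(F)$. Suppose $\max_j\kappa(j)\to0$ and $\kappa^4(j)\ge r\log p/n$ for all $j\in S$. Then $E|\hat S_q\triangle S|=o(s)$.*

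We call $F\in\mathcal F$ *regular* if it has a density $f=e^\ell$, where $\ell\in C^3(\mathbb R)$ and $\ell',\ell'',\ell'''$ have at most polynomial growth. The logistic law and finite Gaussian mixtures are examples.

**Theorem 2.3.** *Fix a regular $F$. Then*
$$
J(F)=\min_{\alpha,\beta}\int\frac{\big(f''+\alpha f'+\beta(xf)'\big)^2}{f}\,dx<\infty. \tag{2.3}
$$
*Let $m$ be any contrast with $0<\kappa^4\le r\log p/n$, where $rJ(F)<8\vartheta$. There is a choice of $(\bar\mu,\sigma)$ for the useful features such that, in the random-support model, every marginal screen satisfies*
$$
E|\hat S\triangle S|\ge(1-o(1))\,s .
$$
*If $F=\Phi$, the same conclusion holds whenever $\kappa^6\le c\log p/n$ for a sufficiently small $c>0$.*

The risk $s$ is that of retaining nothing. For regular $F\neq\Phi$, marginal screening thus has a sharp phase transition at
$$
\kappa=\Big(\frac{8\vartheta\log p}{J(F)\,n}\Big)^{1/4},
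$$
and not knowing $F$ costs nothing, even in the constant. The optimal $q$ depends on $\vartheta$. The choice $q=1$ gives the same rate without that knowledge.

### 2.4. Two sharp tolerances for non-normality

We now let $F$ vary with $p$ in the neighborhood
$$
\mathcal F(\eta)=\{F\in\mathcal F:\|F-\Phi\|_\infty\le\eta\}.
$$
In this subsection we assume
$$
K=2,\quad\delta_1\ne\delta_2,\quad\kappa(j)=u\ \text{ for }j\in S,\quad u\to0,\quad nu^6/\log p\to\infty. \tag{2.4}
$$
Let $Y$ be the standardized class indicator, with sign chosen so that
$$
\gamma=EY^3=|\delta_1-\delta_2|/\sqrt{\delta_1\delta_2}>0.
$$
Each useful feature then has $V=\pm uY$. Define
$$
\eta_{KS}=\frac{\gamma u^3}{12\sqrt{2\pi}},\qquad\eta_*=\frac{\gamma u}{9\sqrt{2\pi}}.
$$

**Theorem 2.4.** *Assume (2.4) and fix $\epsilon\in(0,1)$.*

*(a) Uniformly over $F\in\mathcal F((1-\epsilon)\eta_{KS})$, with probability tending to 1, every useful feature has a larger KS score than every useless one.*

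*(b) For large $p$, there is $F\in\mathcal F((1+\epsilon)\eta_{KS})$ such that, if $V=uY$ for all useful features, then with probability tending to 1 every useful feature has a smaller KS score than every useless one.*

For the next theorem, let $Y_1,Y_2,\ldots$ be iid copies of $Y$, let $\lambda=(1+u^2)^{-1/2}$, and define the biased Bernoulli convolution
$$
F_*=\text{law of }\ u\sum_{l\ge1}\lambda^lY_l .
$$

**Theorem 2.5.** *Assume (2.4), and fix $\epsilon\in(0,1)$ and $q>1$.*

*(a) Uniformly over $F\in\mathcal F((1-\epsilon)\eta_*)$, we have $P(\hat S_q=S)\to1$.*

*(b) For large $p$, $F_*\in\mathcal F((1+\epsilon)\eta_*)$. Consider the random-support model with noise $F_*$, in which useful features have $V=uY$ and $(\bar\mu,\sigma)=(0,\lambda)$. Useful and useless columns then have the same law, and every marginal screen satisfies*
$$
|\hat S\cap S|=O_P\big(p^{-\vartheta}E|\hat S|\big).
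$$

The order in (b) is what one gets by choosing features at random. In particular, a screen that retains $O(s)$ features finds a vanishing fraction of the useful ones. When $u$ is of order $n^{-1/6}$ up to logarithmic factors, the two tolerances are of order $n^{-1/2}$ and $n^{-1/6}$, up to such factors.

### 2.5. Post-selection PCA

The PCA step does not need normality. Let $M$ be the $K\times p$ matrix with entries $m_k(j)$.

**Proposition 2.1.** *Let $F\in\mathcal F$ and $u=\max_j\kappa(j)\le1$. Suppose that, for some $c>0$, we have $\min\{n,s\}\,u^2\ge p^c$ and the $(K-1)$-th singular value of $M$ is at least $cu\sqrt s$. If $|\hat S\triangle S|=o_P(s)$, then exact $k$-means on the first $K-1$ left singular vectors of the retained columns of $W$ misclassifies $o_P(n)$ subjects.*

Under these conditions, replacing the KS step by the shape screen gives consistent clustering in the settings of Theorems 2.2 and 2.5(a). The proposition is proved in Appendix B.

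### 2.6. Key lemmas

The following lemmas are proved in Appendix A. The first two describe the action of $T_m$.

**Lemma 2.1.** *For $\kappa\le1$, uniformly in $x$ and $F$,*
$$
T_mF(x)-\Phi(x)=E\,D(x/\lambda-V)-\tfrac16EV^3\,\phi''(x)+O(\kappa^4). \tag{2.5}
$$
*If $F$ satisfies the peak condition, there are $c_0,c_1>0$ such that*
$$
\|T_mF-\Phi\|_\infty\le\|F-\Phi\|_\infty-c_1\kappa^2\quad\text{for }\kappa\le c_0.
$$

**Lemma 2.2.** *Uniformly over $F\in\mathcal F$ and $\kappa\le1$,*
$$
E_{T_mF}h-E_Fh=\tfrac12\kappa^2E_F\mathcal Lh+\tfrac16EV^3\,E_Fh'''+O(\|h\|_*\kappa^4).
$$

The next lemma controls the sampling error.

**Lemma 2.3.** *Suppose $\max_j\kappa(j)\le1$. Fix $j$, and let $G=T_mF$ for the contrast $m$ of feature $j$. The following hold uniformly in $j$ and $F\in\mathcal F$.*

*(a) With probability $1-O(p^{-3})$, we have $\big|\psi_{n,j}-\sqrt n\|G-\Phi\|_\infty\big|\le C\sqrt{\log p}$.*

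*(b) Fix $a,a'\in(0,3]$. With probability at least $1-L_pp^{-a}$, every $h\in\mathcal D_p$ satisfies $|\hat v_j(h)-v_G(h)|\le n^{-1/5}$ and*
$$
\sqrt n\,\big|\bar h_j-\mathrm{med}(h)-(E_Gh-E_Fh)\big|\le\big(v_G(h)\sqrt a+v_F(h)\sqrt{a'}\big)\sqrt{2\log p}+4n^{-1/4}.
$$

For a useless feature $G=F$, and the denominator in $\Psi_j$ is at least $v_F(h)+1/(2\log p)$. So (b) gives $\Psi_j\le(\sqrt a+\sqrt{a'})\sqrt{2\log p}$ for large $p$. Taking $a'$ small, we obtain
$$
P(j\in\hat S_q)\le p^{-\min\{q,3\}+o(1)}\quad\text{for }j\notin S,\text{ uniformly over }\mathcal F. \tag{2.6}
$$

Useful columns are dependent through the labels. The next lemma shows that a marginal screen gains little from this. Let $N$ be the vector of class sizes and let $\mathcal E_a=\{\|N-n\delta\|\le a\sqrt n\}$. By Chebyshev's inequality, $P(\mathcal E_a^c)\le a^{-2}$.

**Lemma 2.4.** *In the random-support model, let $P_0$ be the law of a useless entry. Let $Q_k$ be the law of a useful entry in class $k$, and suppose $P_1=\sum_k\delta_kQ_k\ll P_0$. Suppose also that some probability measure $Q_0$ satisfies $Q_k\ge Q_0/2$ for all $k$. For each $a>0$ there is a constant $C_a$ such that, for every marginal screen, every $j$, every $t>0$ and large $p$,*
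$$
P(j\in\hat S,\ \mathcal E_a\mid j\in S)\le C_a\,t\,P(j\in\hat S\mid j\notin S)+P_1^n\Big(\frac{dP_1^n}{dP_0^n}>t\Big)+e^{-n/8}.
$$

**Lemma 2.5.** *The law $F_*$ belongs to $\mathcal F$, and $T_mF_*=F_*$ for $V=uY$. As $u\to0$,*
$$
\|F_*-\Phi\|_\infty=(1+o(1))\,\eta_*.
$$
*For $Z\sim F_*$, the two conditional laws of $Z+uY$ given $Y$ are within $Cu$ of each other in total variation.*

### 2.7. Proofs of the main results

**Proof of Theorem 2.1.** By Lemmas 2.1 and 2.3(a) and a union bound, with probability $1-O(p^{-2})$,
$$
\min_{j\notin S}\psi_{n,j}-\max_{j\in S}\psi_{n,j}\ge(c_1C_0^2-2C)\sqrt{\log p}.
$$
This is positive if $C_0$ is large.

On this event, a threshold that retains a useful column retains more than $p-|S|$ columns. The retained set in the second claim is therefore an upper level set of $(\psi_{n,j})_{j\notin S}$. There are at most $p+1$ such sets, and they are determined by the useless columns. Hence the corresponding outputs $\hat y$ are independent of $y$.

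Condition on these outputs. For each of them and each $\pi$, the fraction of subjects with $\hat y_i=\pi(y_i)$ has mean at most $\max_k\delta_k$. By Hoeffding's inequality, it exceeds its mean by $\sqrt{2\log p/n}$ with probability at most $p^{-4}$. A union bound over the $K!(p+1)$ pairs gives the claim. ∎

**Proof of Theorem 2.2.** By (2.6) and $q>\vartheta$, we have $E|\hat S_q\setminus S|=o(s)$.

Since $rJ(F)>8q$, some $h\in C_c^\infty$ satisfies
$$
\tfrac12\sqrt r\,|E_F\mathcal Lh|>\sqrt{2q}\,v_F(h). \tag{2.7}
$$
Both sides are continuous in the Schwartz topology, in which the functions $P(x)e^{-x^2/2}$ are dense. We may therefore take $h$ in the dictionary, and then $h\in\mathcal D_p$ for large $p$.

Let $j\in S$ and $G=T_mF$. Since $\kappa(j)\to0$ uniformly, $v_G(h)\to v_F(h)$. Apply Lemma 2.2, and Lemma 2.3(b) with $a=a'$. With probability $1-o(1)$, uniformly in $j\in S$,
$$
\frac{\Psi_j}{\sqrt{\log p}}\ge\frac{\frac12\sqrt r\,|E_F\mathcal Lh|-2\sqrt{2a}\,v_F(h)-o(1)}{v_F(h)+o(1)}.
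$$
By (2.7), this exceeds $\sqrt{2q}$ if $a$ is small. Hence $E|S\setminus\hat S_q|=o(s)$. ∎

**Proof of Theorem 2.3.** We first show (2.3). Let
$$
g_0=f''/f,\qquad g_1=f'/f,\qquad g_2=(xf)'/f.
$$
These functions are continuous and have polynomial growth. For $h$ that is a polynomial plus a $C_c^\infty$ function, integration by parts gives
$$
E_F[hg_0]=E_Fh'',\qquad E_F[hg_1]=-E_Fh',\qquad E_F[hg_2]=-E_F[xh'].
$$
Choose $\alpha,\beta$ so that $g=g_0+\alpha g_1+\beta g_2$ is orthogonal to $g_1$ and $g_2$ in $L^2(F)$. Then $E_Fg=0$, and $E_Fg^2$ is the minimum in (2.3).

The function $\tilde h=\tilde h_F$ satisfies $E_F\tilde h'=E_F[x\tilde h']=0$ and $E_F\tilde h''=E_F\mathcal Lh$. Therefore
$$
E_F\mathcal Lh=\mathrm{Cov}_F(\tilde h,g),
$$
and $J(F)\le E_Fg^2$ by the Cauchy–Schwarz inequality. For the reverse inequality, write $\tilde h=h+xE_F[hg_1]+\frac12x^2E_F[hg_2]$. If $h\in C_c^\infty$ tends to $g$ in $L^2(F)$, then so does $\tilde h$. Thus $J(F)=E_Fg^2$.

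Next we choose the location and scale. Let the useful entries be $(Z+V-\alpha\kappa^2/2)/(1+\beta\kappa^2/2)$. Write $m_k=\kappa w_k$, so that $|w_k|\le\delta_k^{-1/2}$. The density of $P_1$ is $f_\kappa$, where
$$
f_t(x)=(1+\beta t^2/2)\sum_k\delta_k\,f\big((1+\beta t^2/2)x+\alpha t^2/2-tw_k\big).
$$
At $t=0$ we have $f_t=f$, $\partial_tf_t=0$ and $\partial_t^2f_t=fg$. The third $t$-derivative of $\log f_t(x)$ has polynomial growth in $x$, uniformly for small $t$. Indeed, the derivatives of $\log\sum_k\delta_ke^{\ell_k(t)}$ are polynomials in the derivatives of the $\ell_k$ and in weights that lie in $[0,1]$. So $\Lambda=\log(f_\kappa/f)$ satisfies
$$
\Lambda(x)=\tfrac12\kappa^2g(x)+O(\kappa^3)(1+|x|)^C. \tag{2.8}
$$
It follows that $E_{P_1}\Lambda^2=\kappa^4(J(F)+o(1))/4$. Using $E_{P_1}e^{-\Lambda}=1$ and $|e^{-z}-1+z-z^2/2|\le|z|^3(1+e^{-z})$, we get
$$
E_{P_1}\Lambda=\tfrac12E_{P_1}\Lambda^2+O\big(E_{P_1}|\Lambda|^3+E_{P_0}|\Lambda|^3\big)=\tfrac18\kappa^4(J(F)+o(1)).
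$$
Under $P_1^n$, the log-likelihood ratio of a column thus has mean at most $(rJ(F)/8+o(1))\log p$ and variance $O(\log p)$. Fix $b\in(rJ(F)/8,\vartheta)$. By Chebyshev's inequality, the likelihood ratio exceeds $p^b$ with probability $o(1)$.

The laws $Q_k$ are translates of one another by $o(1)$, so the overlap condition of Lemma 2.4 holds for large $p$. That lemma gives, uniformly in $j$,
$$
P(j\in\hat S\mid j\in S)\le a^{-2}+o(1)+C_ap^bP(j\in\hat S\mid j\notin S).
$$
For large $p$ we have $C_ap^{b-\vartheta}\le1-p^{-\vartheta}$, and therefore
$$
E|\hat S\triangle S|=\sum_j\Big[p^{-\vartheta}P(j\notin\hat S\mid j\in S)+(1-p^{-\vartheta})P(j\in\hat S\mid j\notin S)\Big]\ge(1-a^{-2}-o(1))\,s.
$$
Letting $a\to\infty$ gives the claim.

If $F=\Phi$, then $g=0$. By (2.8), the mean and variance of the log-likelihood ratio of a column are then at most $Cn\kappa^6$. If $c$ is small, the same argument applies with $b=\vartheta/2$. ∎

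**Proof of Theorem 2.4.** Since $\sqrt n\,u^3\gg\sqrt{\log p}$, Lemma 2.3(a) reduces both claims to comparing $\|T_mF-\Phi\|_\infty$ with $\|F-\Phi\|_\infty$. Note that $\|\phi''\|_\infty=(2\pi)^{-1/2}$.

Consider (a). By (2.5),
$$
\|T_mF-\Phi\|_\infty\ge2\eta_{KS}-\|D\|_\infty-O(u^4)\ge\|D\|_\infty+2\epsilon\eta_{KS}-O(u^4).
$$

Consider (b). Let $w^3=(1+\epsilon/2)u^3/2$, and let $F$ be the law of $(Z_0-wY)/\sqrt{1+w^2}$, where $Z_0\sim N(0,1)$ is independent of $Y$. Applying (2.5) twice,
$$
F-\Phi=\tfrac16\gamma w^3\phi''+O(u^4),\qquad T_mF-\Phi=\tfrac16\gamma(w^3-u^3)\phi''+O(u^4).
$$
Up to $O(u^4)$, the two sup norms are $(1+\epsilon/2)\eta_{KS}$ and $(1-\epsilon/2)\eta_{KS}$. ∎

**Proof of Theorem 2.5.** Consider (a). By (2.6) and $q>1$, no useless feature is retained with probability tending to 1.

For the functions in (1.2), $h_k'(x)=\int_0^k\phi(cx)(1+c^2)^{-1}dc$. Hence
$$
\mathcal Lh_k(x)=-\int_0^kx\phi(cx)\,dc=\tfrac12-\Phi(kx).
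$$
This function has total variation 1 and has mean 0 under $\Phi$. Integration by parts gives $|E_F\mathcal Lh_k|\le\|D\|_\infty$. Also, $E_\Phi\phi''(cx)=-(2\pi)^{-1/2}(1+c^2)^{-3/2}$, so
$$
E_\Phi h_k'''=-\frac1{\sqrt{2\pi}}\int_0^k\frac{c^2\,dc}{(1+c^2)^{5/2}}=-\frac{\rho_k}{3\sqrt{2\pi}},\qquad\rho_k=\frac{k^3}{(1+k^2)^{3/2}}.
$$
Fix $k$ with $\rho_k\ge1-\epsilon/2$. Since $h_k^{(4)}$ is integrable, $E_Fh_k'''=E_\Phi h_k'''+O(u)$. By Lemma 2.2, for either sign of $V$,
$$
|E_{T_mF}h_k-E_Fh_k|\ge\frac{\rho_k\gamma u^3}{18\sqrt{2\pi}}-\frac{u^2}2(1-\epsilon)\eta_*-O(u^4)\ge\frac{\epsilon\gamma u^3}{36\sqrt{2\pi}}-O(u^4).
$$
The quantities $v_F(h_k)$ and $v_{T_mF}(h_k)$ are bounded uniformly over $\mathcal F$. Lemma 2.3(b) with $a=3$ now shows that $\min_{j\in S}\Psi_j\ge c\sqrt n\,u^3\gg\sqrt{\log p}$ with probability tending to 1.

Consider (b). By Lemma 2.5, $F_*\in\mathcal F((1+\epsilon)\eta_*)$ for large $p$, we have $P_1=P_0=F_*$, and the overlap condition of Lemma 2.4 holds. Take $t=1$ in that lemma and sum over $j$:
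$$
E\big[|\hat S\cap S|\,1_{\mathcal E_a}\big]\le2C_a\,p^{-\vartheta}E|\hat S|+se^{-n/8}.
$$
The last term tends to 0, $|\hat S\cap S|$ is an integer, and $P(\mathcal E_a^c)\le a^{-2}$. The claim follows from Markov's inequality. ∎

## 3. Connections and extensions

Theorem 2.1 concerns weak features, so it does not conflict with the reported success of IF-PCA on data. A strong feature can be visibly bimodal and have a large KS score under non-Gaussian noise. For instance, Experiment 5 of Jin and Wang (2016) includes $\chi^2_6$ noise, but its nonzero contrasts are about 1.8 noise standard deviations. For the same noise law, Theorem 2.1 shows that the ranking reverses once the contrasts are in the stated weak range.

Our lower bounds apply to marginal screens only. When $K=2$, two useful features of strength $u$ have correlation $\pm u^2/(1+u^2)$ under every noise law, including $F_*$. Theorems 2.3 and 2.5(b) do not restrict methods that use this information.

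The shape screen relies on the useless features having a common shape, and its dictionary is chosen for asymptotic sharpness. We have not studied it numerically. We also leave open the tolerances for balanced classes, where $\gamma=0$, and the case of noise with only finitely many moments.

## Appendix A: Proofs of Lemmas 2.1–2.5

Throughout, we use $EV=0$, $EV^2=\kappa^2$ and $|V|\le C\kappa$.

### A.1. Proof of Lemma 2.1

Put $z=x/\lambda$ and let $Z_0\sim N(0,1)$. Then $T_mF(x)=EF(z-V)$ and $\Phi(x)=E\Phi(z-\kappa Z_0)$. So
$$
T_mF(x)-\Phi(x)=E\,D(z-V)+\big[E\Phi(z-V)-E\Phi(z-\kappa Z_0)\big].
$$
The variables $V$ and $\kappa Z_0$ share their first two moments. By Taylor expansion, the bracket is $-\frac16EV^3\phi''(z)+O(\kappa^4)$. Since $x\phi'''(x)$ is bounded, $\phi''(z)=\phi''(x)+O(\kappa^2)$. This gives (2.5).

For the second claim, let $\rho\in(0,1]$ be at most half the smallest gap of $\mathcal A$. Take $\kappa$ so small that $\kappa\le\rho/2$ and $\max_{k,l}|m_k-m_l|\le\rho/2$. We claim that, for every $z$,
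$$
E\min\{\mathrm{dist}(z-V,\mathcal A),1\}^2\ge\kappa^2.
$$
This is clear if all the points $z-m_k$ are at distance at least $\rho/2$ from $\mathcal A$. Otherwise, they all lie within $\rho$ of a single $x_0\in\mathcal A$. The left side is then $E(z-V-x_0)^2\ge\mathrm{Var}(V)=\kappa^2$.

Combining this with (2.1) and (2.5) gives $\|T_mF-\Phi\|_\infty\le\|D\|_\infty-c\kappa^2+C\kappa^3$, and the claim follows. ∎

### A.2. Proof of Lemma 2.2

Write $\lambda(Z+V)=Z+e$, where $e=\lambda V+(\lambda-1)Z$ and $\lambda-1=-\kappa^2/2+O(\kappa^4)$. Up to errors $O(\kappa^4)(1+|Z|^3)$,
$$
E[e\mid Z]=-\tfrac12\kappa^2Z,\qquad E[e^2\mid Z]=\kappa^2,\qquad E[e^3\mid Z]=EV^3.
$$
Also, $Ee^4\le C\kappa^4$. Expanding $h(Z+e)$ to third order gives the claim. ∎

### A.3. Proof of Lemma 2.3

We drop the index $j$ and begin with a concentration bound. Let $\zeta_i=\zeta(Z_i,y_i)$ have standard deviation $v$ and satisfy $|\zeta_i|\le L_p(1+|Z_i|)^4$. For fixed $a\in(0,3]$ and large $p$,
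$$
P\big(\sqrt n\,|\bar\zeta-E\zeta_1|>v\sqrt{2a\log p}+n^{-1/4}\big)\le3p^{-a}. \tag{A.1}
$$
To see this, replace $\zeta_i-E\zeta_i$ by 0 whenever its absolute value exceeds $n^{1/8}$. By the moment bounds, this changes no term with probability $1-o(p^{-3})$. It moves the mean by $o(p^{-3})$ and does not increase the variance. Bernstein's inequality bounds the normalized centered sum of the truncated terms by $v\sqrt{2a\log p}+Cn^{-3/8}\log p$, with probability at least $1-2p^{-a}$.

Let $\xi_i=\lambda(Z_i+m_{y_i})$, which are iid from $G$. Let $e_1=n^{-1}\sum_i\xi_i$ and $e_2=n^{-1}\sum_i\xi_i^2-1$. By (A.1), both are $O(\sqrt{\log p/n})$ with probability $1-O(p^{-3})$. On this event, the sample standard deviation of the $\xi_i$ is $\hat\sigma_\xi=1+e_2/2+O(L_p/n)$.

Consider (a). If $G_n$ is the empirical CDF of the $\xi_i$, then
$$
\psi_n=\sqrt n\,\sup_x\big|G_n(x)-\Phi((x-e_1)/\hat\sigma_\xi)\big|.
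$$
We have $\sup_x|\Phi((x-e_1)/\hat\sigma_\xi)-\Phi(x)|\le C(|e_1|+|\hat\sigma_\xi-1|)$. The claim follows from the Dvoretzky–Kiefer–Wolfowitz inequality, $P(\sqrt n\|G_n-G\|_\infty>t)\le2e^{-2t^2}$.

Consider (b). Fix $h\in\mathcal D_p$. After subtracting a constant, we may assume $h(0)=0$. On the event above,
$$
W_i-\xi_i=-e_1-\tfrac12e_2\xi_i+O(L_p/n)(1+|\xi_i|). \tag{A.2}
$$
Expand $h(W_i)$ around $\xi_i$, and apply (A.1) to the averages of $h'(\xi_i)$, $\xi_ih'(\xi_i)$ and $(1+|\xi_i|)^4$. With probability $1-O(p^{-3})$,
$$
\bar h_j-E_Gh=\frac1n\sum_i\big[\tilde h_G(\xi_i)-E_G\tilde h_G\big]+O(L_p/n).
$$
By (A.1) again, with probability $1-O(p^{-a})$,
$$
\sqrt n\,|\bar h_j-E_Gh|\le v_G(h)\sqrt{2a\log p}+2n^{-1/4}. \tag{A.3}
$$

Next, $\hat v_j^2(h)$ is a fixed polynomial in finitely many averages of functions of $W_i$. Each of these functions is bounded by $L_p(1+|x|)^4$ and has derivative bounded by $L_p(1+|x|)^3$. By (A.1)–(A.2), with probability $1-O(p^{-3})$, each average is within $L_pn^{-1/2}$ of the corresponding expectation under $G$. So $|\hat v_j^2(h)-v_G^2(h)|\le L_pn^{-1/2}$, which gives $|\hat v_j(h)-v_G(h)|\le n^{-1/5}$.

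Finally, there are at least $p-2s$ useless columns, and they are independent. For large $p$, each satisfies (A.3), with $G=F$ and with $a'$ in place of $a$, with probability at least $3/4$. By Hoeffding's inequality, more than $p/2$ of them do so with probability $1-e^{-cp}$. In that case $\mathrm{med}(h)$ satisfies the same bound. A union bound over $\mathcal D_p$ completes the proof. ∎

### A.4. Proof of Lemma 2.4

Given the labels, the columns are independent, and the law of a sorted column depends on the labels only through $N$. Let $x_j$ denote column $j$. Given $x_j$, the labels and whether $j\in S$, the probability that $j\in\hat S$ is therefore a function $\chi(x_j,N)$. Put
$$
\bar\chi(x)=\sum_\nu\chi(x,\nu)P(N=\nu).
$$
A useless column is independent of $N$, so $P(j\in\hat S\mid j\notin S)=E_{P_0^n}\bar\chi$.

Now condition on $j\in S$, so that $x_j\sim P_1^n$. We generate the column by tossing a fair coin for each subject. On heads the entry is drawn from $Q_0$, and on tails from $2Q_{y_i}-Q_0$. Let $B$ be the set of heads. By Hoeffding's inequality, $P(|B|<n/4)\le e^{-n/8}$.

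Given $B$, $x_j$ and the labels outside $B$, the labels in $B$ are still iid with probabilities $\delta$. So $N$ is conditionally a translate of a multinomial vector with $|B|$ trials. We use two consequences of Stirling's formula:

- If $|B|\ge n/4$, every atom of this conditional law has mass at most $Cn^{-(K-1)/2}$.
- Every count vector $\nu$ with $\|\nu-n\delta\|\le a\sqrt n$ has $P(N=\nu)\ge c_an^{-(K-1)/2}$.

Let $\mathcal R$ be the set of columns with likelihood ratio at most $t$. Then
$$
P\big(j\in\hat S,\ \mathcal E_a,\ x_j\in\mathcal R,\ |B|\ge n/4\mid j\in S\big)\le C_aE_{P_1^n}[\bar\chi1_{\mathcal R}]\le C_a\,t\,E_{P_0^n}\bar\chi .
$$
Adding the probabilities of $x_j\notin\mathcal R$ and of $|B|<n/4$ gives the claim. ∎

### A.5. Proof of Lemma 2.5

Since $u^2\sum_{l\ge1}\lambda^{2l}=1$, the law $F_*$ has mean 0 and variance 1. By Hoeffding's lemma it is sub-Gaussian uniformly in $u$, so $F_*\in\mathcal F$. The identity
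$$
\lambda\Big(u\sum_{l\ge1}\lambda^lY_l+uY_0\Big)=u\sum_{l\ge0}\lambda^{l+1}Y_l
$$
shows that $T_mF_*=F_*$.

Consider the distance to $\Phi$. The third cumulant of $F_*$ is
$$
c_3=\frac{\gamma u^3}{(1+u^2)^{3/2}-1}=\tfrac23\gamma u+O(u^3).
$$
Let $\Phi_1=\Phi-c_3\phi''/6$. Its Fourier–Stieltjes transform is $\hat\Phi_1(t)=e^{-t^2/2}(1+c_3(it)^3/6)$, and $\|\Phi_1-\Phi\|_\infty=(1+o(1))\eta_*$. It suffices to show that $\|F_*-\Phi_1\|_\infty=o(u)$.

Choose $t_0>0$ so that $|Ee^{itY}|\le e^{-t^2/4}$ for $|t|\le t_0$, and fix $A>t_0$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3) gives
$$
\|F_*-\Phi_1\|_\infty\le\frac1\pi\int_{|t|\le A/u}\frac{|\hat F_*(t)-\hat\Phi_1(t)|}{|t|}\,dt+\frac{Cu}A .
$$
For $|t|\le u^{-1/4}$, we have $\log\hat F_*(t)=-t^2/2+c_3(it)^3/6+O(u^2t^4)$, because $\sum_lu^4\lambda^{4l}=O(u^2)$. This range contributes $O(u^2)$ to the integral.

For the remaining range, let $l_0$ be the first index with $\lambda^{l_0}\le t_0/A$. The terms with $l\ge l_0$ have total variance $\lambda^{2(l_0-1)}\ge(t_0/A)^2$, and they satisfy $|tu\lambda^l|\le t_0$. Hence
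$$
|\hat F_*(t)|\le\exp\{-t_0^2t^2/(4A^2)\}\quad\text{for }|t|\le A/u.
$$
So $u^{-1/4}<|t|\le A/u$ contributes $o(u)$. Letting $u\to0$ and then $A\to\infty$ gives the claim.

Consider the total variation bound. Let $Z_0\sim N(0,1)$ and $Z_{l+1}=\lambda(Z_l+uY_l)$. Each $Z_l$ is a finite Gaussian mixture with variance 1, and $Z_l$ converges in law to $F_*$. Write $\mathrm{Ent}$ for differential entropy. The mutual information between $Y_l$ and $Z_l+uY_l$ is
$$
I_l=\mathrm{Ent}(Z_{l+1})-\mathrm{Ent}(Z_l)+\tfrac12\log(1+u^2).
$$
The Gaussian maximizes entropy at a given variance, so $\mathrm{Ent}(Z_l)\le\mathrm{Ent}(Z_0)$. Summing over $l$ gives $\liminf_lI_l\le u^2/2$.

By Pinsker's inequality, the two conditional laws of $Z_l+uY_l$ given $Y_l$ are within $C\sqrt{I_l}$ in total variation. Total variation is lower semicontinuous under weak convergence, so the limiting laws are within $Cu$. ∎

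## Appendix B: Proof of Proposition 2.1

All statements below hold with probability tending to 1. Let $\Pi$ be the $n\times K$ matrix of class indicators, let $H=I_n-n^{-1}\mathbf 1\mathbf 1'$, and let $\Gamma=\mathrm{diag}(\sigma(j)/\hat\sigma(j))$. By (A.1), the diagonal entries of $\Gamma$ lie in $[1/2,2]$. A superscript $B$ means that the columns outside $B$ are set to zero. Then
$$
W^{\hat S}=H\Pi M\Gamma-H\Pi M^{S\setminus\hat S}\Gamma+HZ^{\hat S}\Gamma .
$$

Consider the first term. The columns of $M$ are orthogonal to $\delta$, and $\|H\Pi m\|^2\ge c'n\|m\|^2$ for all such vectors $m$. So this term has rank $K-1$, has the same column space as $H\Pi$, and has smallest nonzero singular value at least $c''u\sqrt{ns}$.

The second term has Frobenius norm at most $Cu\sqrt{n|S\setminus\hat S|}=o_P(u\sqrt{ns})$.

For the third term, condition on the event that all $|Z_i(j)|\le p^{c/4}$. The entries remain iid, and $H$ removes their common mean. An $n\times d$ matrix with independent centered entries bounded by $b$ has spectral norm at most $Cb(\sqrt n+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). A union bound over sets of at most $3s$ columns gives
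$$
\|HZ^{\hat S}\Gamma\|\le Cp^{c/4}\big(\sqrt n+\sqrt{s\log p}\big)=o(u\sqrt{ns}).
$$

Let $\hat U$ contain the first $K-1$ left singular vectors of $W^{\hat S}$. By the sine-theta theorem (Wedin, 1972), $\|\hat U-U\|_F=o_P(1)$ for some orthonormal basis $U$ of the column space of $H\Pi$. The rows of $U$ are constant within each class. The rows of classes $k\ne l$ are at distance $(N_k^{-1}+N_l^{-1})^{1/2}\ge2/\sqrt n$.

Let $\bar U$ be the matrix of fitted $k$-means centers. By optimality, $\|\bar U-U\|_F\le2\|\hat U-U\|_F$. So all but $o_P(n)$ rows of $\bar U$ are at distance less than $1/\sqrt n$ from the corresponding rows of $U$. Every class contains such a row, and such rows from different classes have different centers. Since there are at most $K$ centers, all these rows are clustered correctly. ∎

## References

Banerjee, T., Mukherjee, G. and Radchenko, P. (2017). Feature screening in large scale cluster analysis. arXiv:1701.02857.

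Chan, Y. and Hall, P. (2010). Using evidence of mixed populations to select variables for clustering very high-dimensional data. *J. Amer. Statist. Assoc.* **105** 798–809.

Chen, D., Jin, J. and Ke, Z. T. (2023). Subject clustering by IF-PCA and several recent methods. arXiv:2306.05363.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23** 221–233.

Chen, J. and Li, P. (2009). Hypothesis test for normal mixture models: the EM approach. *Ann. Statist.* **37** 2523–2542.

Chen, J., Li, P. and Liu, G. (2018). Homogeneity testing under finite location-scale mixtures. arXiv:1809.06447.

Donoho, D. (1981). On minimum entropy deconvolution. In *Applied Time Series Analysis II* 565–608. Academic Press.

Efron, B. (2004). Large-scale simultaneous hypothesis testing. *J. Amer. Statist. Assoc.* **99** 96–104.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

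Gu, J., Koenker, R. and Volgushev, S. (2013). Testing for homogeneity in mixture models. arXiv:1302.1805.

Huber, P. J. (1985). Projection pursuit. *Ann. Statist.* **13** 435–475.

Jin, J., Ke, Z. T. and Wang, W. (2017). Phase transitions for high dimensional clustering and related problems. *Ann. Statist.* **45** 2151–2189.

Jin, J. and Wang, W. (2016). Influential Features PCA for high dimensional clustering. *Ann. Statist.* **44** 2323–2359. arXiv:1407.5241.

Ma, C., Wang, W. and Fan, S. (2026). i-IF-Learn: Iterative feature selection and unsupervised learning for high-dimensional complex data. arXiv:2603.24025.

Neyman, J. and Scott, E. L. (1966). On the use of $C(\alpha)$ optimal tests of composite hypotheses. *Bull. Inst. Internat. Statist.* **41** 477–497.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2** 583–602.

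Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N. and Arias-Castro, E. (2017). Detection and feature selection in sparse mixture models. *Ann. Statist.* **45** 1920–1950.

Wang, C., Chen, Z. and Xi, R. (2023). Feature screening for clustering analysis. arXiv:2306.12671.

Wasserman, L., Azizyan, M. and Singh, A. (2014). Feature selection for high-dimensional clustering. arXiv:1406.2240.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* **12** 99–111.
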